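\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Exact smoothing and Galerkin two-grid factors for element-wise and vertex-wise additive Vanka smoothers applied to the Poisson equation in $d\ge2$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study additive Vanka relaxation for the standard finite difference Laplacian by local Fourier analysis. Greif and He found the optimal smoothing factors of the element-wise and vertex-wise smoothers in one and two dimensions. We obtain both in closed form for every $d\ge2$; in three dimensions they are $3/7$ and $10/17$. We then determine the convergence factor of the Galerkin two-grid method with $d$-linear interpolation. With one relaxation sweep it equals the smoothing factor. With any number of sweeps, and damping not exceeding the optimal value, it is the maximum of an explicit polynomial in one variable. We also treat maximally overlapping patches of $k^d$ points, for fixed $d\ge2$. With natural weights the optimal smoothing factor is $c_d/k+O(k^{-3/2})$, and we identify $c_d$. Explicit tapered weights make it exponentially small in $k$, and reduce the one-sweep two-grid factor from order $k^{-1}$ to $O(k^{-2})$.
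\end{abstract}

\section{Introduction}

Our model problem is the Poisson equation
\begin{equation}
-\Delta u=f
\end{equation}
in $d$ space dimensions. On a uniform mesh of width $h$, centered differences give the linear system $A_hu_h=b_h$, where
\begin{equation}
(A_hu)(x)=\frac1{h^2}\sum_{j=1}^d\big(2u(x)-u(x+h\mathbf e_j)-u(x-h\mathbf e_j)\big).
\end{equation}

The speed of a multigrid solver for this system depends largely on its smoother. Additive Vanka smoothers solve small problems on overlapping patches independently and average the corrections, which makes them attractive in parallel. Farrell, He and MacLachlan \cite{FHM} developed local Fourier analysis (LFA) for them. Using it, Greif and He \cite{GH} derived the optimal smoothing factors of the element-wise and vertex-wise patches: $1/17$ and $1/26$ in 1D, and $7/25$ and $9/23$ in 2D. They left Vanka smoothing in 3D aside, and obtained two-grid factors by numerical sampling.

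Later work has gone in several directions. The 2D element-wise analysis was adapted to complex shifts in \cite{HL}. Two- and three-dimensional patches for the Helmholtz equation are used in \cite{YHT}, with numerically evaluated LFA. A general LFA for additive Schwarz smoothers, with computed factors for various block sizes and weights, is given in \cite{PR}. Stiller \cite{St} showed experimentally, for spectral elements, that gradually varying weights improve Schwarz smoothing. He, Liu and Wang \cite{HLW} optimized the entries of a stencil directly, reaching about $0.160$ in 2D and $25/73$ in 3D. Those factors are smaller than the ones for the two small patches, but they concern a different class of smoothers. For point smoothers, exact two-grid analysis of model problems is classical \cite{ST,TOS}, and Hocking and Greif \cite{HG} found the smoothing factor of lexicographic Gauss--Seidel in arbitrary dimension. We know of no corresponding formulas for additive Vanka relaxation.

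We strengthen the theorems of \cite{GH} in three ways. First, we give both optimal smoothing factors for all $d\ge2$. Second, and this is the main result, we determine the Galerkin two-grid factor of both smoothers for all $d\ge2$, any number of sweeps, and any damping parameter up to the optimal one. The two-grid symbol is a $2^d\times2^d$ matrix depending on $d$ frequencies, and we prove that its worst case lies on a coordinate axis. Third, we analyze patches of $k^d$ points. For fixed $d\ge2$ we show that the natural weights limit the gain from large patches to order $1/k$, and that other weights remove this limitation.

Section \ref{sec:vanka} defines the smoothers. Section \ref{sec:lfa} contains the smoothing analysis and Section \ref{sec:tg} the two-grid analysis. In Section \ref{sec:num} the formulas are compared with published computations, and Section \ref{sec:end} concludes.

\section{Vanka-type smoothers}\label{sec:vanka}

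The factors below do not depend on $h$, so we set $h=1$ and work on $\mathbb Z^d$. Let $\Upsilon\subset\mathbb Z^d$ be a finite patch, and let $V_i$ range over the restrictions to \emph{all} its translates. With $A_i=V_iA_hV_i^T$ and a diagonal weighting matrix $W$, the Vanka operator and the relaxation error operator are
\begin{equation}
M=\sum_iV_i^TWA_i^{-1}V_i,\qquad S=I-\omega MA_h .
\end{equation}
Unless stated otherwise we use the \emph{natural weights} $W=I/|\Upsilon|$. We consider three patches:
\begin{itemize}
\item the \emph{element-wise} patch $\{0,1\}^d$, with subscript $e$;
\item the \emph{vertex-wise} patch $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, with subscript $v$;
\item the \emph{box} $\{1,\dots,k\}^d$, which for $k=2$ is the element-wise patch.
\end{itemize}

\section{Local Fourier analysis}\label{sec:lfa}

For standard coarsening, $T^{\rm low}=[-\frac\pi2,\frac\pi2)^d$ and $T^{\rm high}=[-\frac\pi2,\frac{3\pi}2)^d\setminus T^{\rm low}$. Let $\iota^2=-1$. Applying $M$ to a Fourier mode gives, as in \cite{FHM,GH}, the symbol
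\begin{equation}\label{eq:symbol}
\widetilde M(\boldsymbol\theta)=\varphi^*WA_i^{-1}\varphi,\qquad \varphi=(e^{\iota\boldsymbol\theta\cdot x})_{x\in\Upsilon}.
\end{equation}

\begin{definition}
The smoothing factor is $\mu(\omega)=\max_{T^{\rm high}}|1-\omega\widetilde M\widetilde A_h|$, and $\mu_{\rm opt}=\min_\omega\mu(\omega)$.
\end{definition}

We use the variables
\[
s_j=\sin^2(\theta_j/2),\qquad \sigma=\sum_{j=1}^d s_j,\qquad p=\sigma/d,\qquad q=1-p .
\]
Then $\widetilde A_h=4\sigma$, and the high frequencies correspond to the points $s\in[0,1]^d$ with $\max_js_j\ge\frac12$. If the patch and weights are symmetric in each coordinate, $\widetilde M\widetilde A_h$ is a real function $g(s)$. We write
\[
\gamma(t)=g(t,0,\dots,0),\qquad \lambda_0=\gamma(\tfrac12),\qquad \lambda_1=g(1,\dots,1).
\]
For the element-wise and vertex-wise patches with $d\ge2$ we shall prove that
\begin{equation}\label{eq:range}
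\gamma\text{ is strictly increasing on }[0,1],\qquad \gamma(\min\{\sigma,1\})\le g(s)\le\lambda_1\quad\text{on }[0,1]^d .
\end{equation}
The extreme values of $g$ at high frequencies are then $\lambda_0>0$ and $\lambda_1$. Hence $\mu(\omega)=\max\{|1-\omega\lambda_0|,|1-\omega\lambda_1|\}$ has a unique minimizer, and
\begin{equation}\label{eq:opt}
\omega_{\rm opt}=\frac2{\lambda_0+\lambda_1},\qquad \mu_{\rm opt}=\frac{\lambda_1-\lambda_0}{\lambda_1+\lambda_0}.
\end{equation}
Table \ref{tab:mu} lists the first cases.

\begin{table}[ht]
\centering
\caption{Optimal smoothing factors. The Jacobi values are classical, and the Vanka values for $d=2$ are from \cite{GH}.}\label{tab:mu}
\medskip
\begin{tabular}{cccccc}
\hline
 & Jacobi & \multicolumn{2}{c}{element-wise} & \multicolumn{2}{c}{vertex-wise}\\
$d$ & $\mu_{\rm opt}$ & $\omega_{\rm opt}$ & $\mu_{\rm opt}$ & $\omega_{\rm opt}$ & $\mu_{\rm opt}$\\ \hline
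2 & 3/5 & 24/25 & 7/25 & 20/23 & 9/23\\
3 & 5/7 & 15/14 & 3/7 & 63/68 & 10/17\\
4 & 7/9 & 8/7 & 11/21 & 144/151 & 105/151\\ \hline
\end{tabular}
\end{table}

\subsection{Element-wise Vanka patch in $d$ dimensions}

The matrix $A_i$ is the Kronecker sum of $d$ copies of $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, which has eigenvalues $1$ and $3$. The components of $(1,e^{\iota\theta_j})/\sqrt2$ along the two eigenvectors have squared moduli $1-s_j$ and $s_j$. Let $B_1,\dots,B_d$ be independent $\{0,1\}$-valued random variables with means $s_j$, and let $N=\sum_jB_j$. Then \eqref{eq:symbol} becomes
\begin{equation}\label{eq:ge}
g_e(s)=4\sigma\,\mathbb E\frac1{d+2N},\qquad \gamma_e(t)=\frac{4t(d+2-2t)}{d(d+2)} .
\end{equation}

\begin{theorem}\label{thm:e}
For $d\ge2$, the element-wise smoother satisfies \eqref{eq:range}, and
\[
\mu_{e,\rm opt}=\frac{(d-1)(2d+3)}{(d+3)(2d+1)},\qquad\text{attained only at}\quad \omega_{\rm opt}=\frac{3d(d+2)}{(d+3)(2d+1)} .
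\]
\end{theorem}

\begin{proof}
The derivative of $\gamma_e$ is a positive multiple of $d+2-4t$, which is positive for $t<1$. At nonnegative integers, the convex function $n\mapsto1/(d+2n)$ lies on or above the line through its values at $0$ and $1$. Since $\mathbb EN=\sigma$, this gives $g_e\ge\gamma_e(\sigma)$ for $\sigma\le1$. For $\sigma\ge1$, Jensen's inequality gives $g_e\ge4\sigma/(d+2\sigma)\ge4/(d+2)=\gamma_e(1)$.

For the upper bound, observe that $1+2N/d$ is the average of $1+B_i+B_j$ over all pairs $i<j$, and that
\[
\frac1{1+B_i+B_j}=1-\frac{B_i+B_j}2+\frac{B_iB_j}3 .
\]
The average of $s_is_j$ over the pairs is at most $p^2$. By convexity of $x\mapsto 1/x$,
\begin{equation}\label{eq:cubic}
g_e\le4p\Big(1-p+\frac{p^2}3\Big)=\frac43(1-q^3).
\end{equation}
As $g_e(1,\dots,1)=\frac43$, we have \eqref{eq:range}. Now use \eqref{eq:opt} with $\lambda_0=\frac{2(d+1)}{d(d+2)}$ and $\lambda_1=\frac43$.
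\end{proof}

In 3D, $M_e$ is the 27-point stencil with center, face, edge and corner entries $\frac{h^2}{1260}(232,22,4,1)$. Its factor $3/7\approx0.429$ is well below the value $0.618$ of the 27-point mass smoother of \cite{GH}.

\subsection{Vertex-wise Vanka patch in $d$ dimensions}

Let $u=A_i^{-1}\varphi$, and let $y$ run over the $2d$ neighbors of the origin. The patch equations are $2du_0-\sum_yu_y=1$ and $2du_y-u_0=\varphi_y$. Since $\sum_y\varphi_y=2d(2q-1)$, we find $u_0=2q/(2d-1)$ and $\varphi^*u=1+2qu_0$. Thus
\begin{equation}\label{eq:gv}
g_v(s)=\lambda_1\,p\Big(1+\frac{4q^2}{2d-1}\Big),\qquad\lambda_1=\frac{4d}{2d+1}.
\end{equation}

\begin{theorem}\label{thm:v}
For $d\ge2$, the vertex-wise smoother satisfies \eqref{eq:range}, and
\[
\mu_{v,\rm opt}=\frac{(2d-1)(d^2-1)}{2d^3+d^2+2d-1},\qquad\text{attained only at}\quad \omega_{\rm opt}=\frac{d^2(2d+1)}{2d^3+d^2+2d-1} .
\]
\end{theorem}

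\begin{proof}
The function $g_v$ depends only on $\sigma$, and
\begin{equation}\label{eq:dgv}
\frac{\mathrm dg_v}{\mathrm d\sigma}=\frac{\lambda_1}d\Big(1+\frac{4(1-p)(1-3p)}{2d-1}\Big)>0,
\end{equation}
because $(1-p)(1-3p)\ge-\frac13$. This proves \eqref{eq:range}. Use \eqref{eq:opt} with $\lambda_0=\frac{2(d^2+2d-1)}{d^2(2d+1)}$.
\end{proof}

\subsection{Extension to larger patches}

In all statements about boxes, $C$ and the constants in $O(\cdot)$ depend only on $d$. We take product weights $w_{x_1}\cdots w_{x_d}$, where
\[
n=k+1,\qquad w_x=w_{n-x}\ge0,\qquad \sum_{x=1}^kw_x=1 .
\]

We start with one coordinate. Let $T=\operatorname{tridiag}(-1,2,-1)$, of order $k$. Its eigenvalues lie in $[4/n^2,4]$, since the smallest is $4\sin^2\frac{\pi}{2n}$. For a scalar $\theta$ put $a=4\sin^2(\theta/2)$ and $\varphi=(e^{\iota\theta x})_{x=1}^k$. Define the functional
\[
L[H]=\varphi^*\operatorname{diag}(w)H(T)\varphi
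\]
on functions $H(t)$ of an eigenvalue $t$ of $T$. It is a linear combination of point evaluations, with coefficients summing to one. By the Cauchy--Schwarz inequality their moduli sum to at most $(k\max_xw_x)^{1/2}$. For natural weights the coefficients are nonnegative.

We have $T\varphi=a\varphi+b$ with $b=\mathbf e_1+e^{\iota n\theta}\mathbf e_k$. Hence, for $\xi\ge0$ with $a+\xi>0$,
\begin{equation}\label{eq:res}
L\Big[\frac1{t+\xi}\Big]=\frac{1-\varepsilon(\xi,\theta)}{a+\xi},\qquad \varepsilon(\xi,\theta)=\sum_{x=1}^kw_xe^{-\iota\theta x}u_x,
\end{equation}
where $u=(T+\xi)^{-1}b$. Writing $\xi=4\sinh^2(\eta/2)$ with $\eta\ge0$, and taking a limit if $\eta=0$,
\begin{equation}\label{eq:u}
u_x=\frac{\sinh((n-x)\eta)+e^{\iota n\theta}\sinh(x\eta)}{\sinh(n\eta)} .
\end{equation}

In $d$ dimensions let $L_j$ be the functional for $\theta_j$, acting on a variable $t_j$, and let $a_j=4s_j$. Since $A_i$ is a Kronecker sum, $\widetilde M=L_1\cdots L_d[1/(t_1+\dots+t_d)]$. For $s\neq0$, order the coordinates so that $a_1=\max_ja_j$. Applying \eqref{eq:res} to $t_1,\dots,t_d$ in turn gives
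\begin{equation}\label{eq:tele}
1-g=4\sigma\sum_{j=1}^dL_{j+1}\cdots L_d\Big[\frac{\varepsilon(\xi_j,\theta_j)}{a_j+\xi_j}\Big],\qquad \xi_j=\sum_{i<j}a_i+\sum_{i>j}t_i .
\end{equation}
Note that $a_j+\xi_j\ge a_1$ for every $j$, and that $a_1\ge2$ at high frequencies.

\subsubsection{Natural weights}

If $w_x=1/k$, then $(a+\xi)k\varepsilon=(a+\xi)\varphi^*u=\varphi^*b-b^*u$. Inserting $\varphi^*b=2\cos\theta$ and \eqref{eq:u}, we obtain
\begin{equation}\label{eq:F}
k\varepsilon=\frac{F}{a+\xi}-1,\qquad F=2\sinh\eta\,\frac{\cosh(n\eta)-\cos(n\theta)}{\sinh(n\eta)} .
\end{equation}
Define
\[
\Phi(s)=\frac1\sigma\sum_{j=1}^d\sqrt{(\sigma-s_j)(1+\sigma-s_j)},\qquad
c_d=\frac12\Big(\max_{0\le t\le1/2}\Phi(\tfrac12,t,\dots,t)-\sqrt{d(d-1)}\Big).
\]

\begin{theorem}\label{thm:box}
Fix $d\ge2$. For the box with natural weights,
\[
\mu_{\rm opt}=\frac{c_d}k+O(k^{-3/2})\qquad(k\to\infty).
\]
Here $c_d>0$, and $c_2=1-1/\sqrt2$.
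\end{theorem}

\begin{proof}
We first show that, uniformly on the high frequencies,
\begin{equation}\label{eq:exp}
g=1+\frac{d-\Phi}k+O(k^{-3/2}).
\end{equation}
Since $2\sinh\eta=\sqrt{\xi(\xi+4)}$, we have $|F-\sqrt{\xi(\xi+4)}|\le4\sinh\eta/\sinh(n\eta)\le4/n$. Regard the $t_i$ as independent random variables with expectations $L_i$. Then \eqref{eq:tele} and \eqref{eq:F} give
\[
k(1-g)=4\sigma\sum_j\mathbb E\,H_j\big(\sqrt{\xi_j}\big)+O(k^{-1}),\qquad H_j(y)=\frac{y\sqrt{y^2+4}}{(a_j+y^2)^2}-\frac1{a_j+y^2}.
\]
We have $|H_j'|\le C$ on the interval $\{y\ge0:\ 2-a_j\le y^2\le4d\}$, which contains both $\sqrt{\xi_j}$ and $\sqrt{4\sigma-a_j}$. These two numbers differ by at most $\sum_{i>j}|\sqrt{t_i}-\sqrt{a_i}|$, and
\[
\mathbb E(\sqrt{t_i}-\sqrt{a_i})^2\le\mathbb E\frac{(t_i-a_i)^2}{t_i}=\frac{b^*T^{-1}b}k=\frac{2(k+\cos n\theta_i)}{nk}\le\frac2k .
\]
So we may replace $\xi_j$ by $4\sigma-a_j$ at a cost of $O(k^{-1/2})$. The sum then becomes $\Phi-d$, which proves \eqref{eq:exp}.

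It remains to find the extreme values of $\Phi$ at high frequencies. For $0\le x\le d-1$ we have $\sqrt{x(1+x)}\ge x\sqrt{d/(d-1)}$. Hence $\Phi\ge\sqrt{d(d-1)}$, with equality at $(1,\dots,1)$. Next, $\Phi$ decreases strictly along rays from the origin. It is therefore not constant, and at a maximum the largest coordinate, say $s_1$, equals $\frac12$. By concavity of $\sqrt{x(1+x)}$, replacing $s_2,\dots,s_d$ by their mean does not decrease $\Phi$. Thus $\max\Phi-\min\Phi=2c_d>0$. The expansion follows from $\mu_{\rm opt}=(\max g-\min g)/(\max g+\min g)$.

For $d=2$, squaring shows that $\sqrt{t(1+t)}\le2t+1-\frac{\sqrt3}2$, with equality at $t=\frac1{\sqrt3}-\frac12$. So $\max\Phi=2$.
\end{proof}

\subsubsection{Tapered weights}

Following the idea of \cite{St}, we now let the weights decay towards the boundary of the patch. Write $Q(\zeta)=\sum_{x=1}^kw_x\zeta^x$. The \emph{tapered weights} are defined by
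\begin{equation}\label{eq:Q}
Q(\zeta)=\zeta\Big(\frac{1+\zeta+\dots+\zeta^{\ell-1}}\ell\Big)^2\Big(\frac{1+\zeta}2\Big)^{n-2\ell},\qquad \ell=\lceil k/4\rceil .
\end{equation}
They are positive and symmetric, and sum to one. Being a convolution of probability vectors, one of which is uniform on $\ell$ points, they satisfy $w_x\le1/\ell\le4/k$.

\begin{theorem}\label{thm:taper}
Fix $d\ge2$. For the box with tapered weights, $\mu(1)\le C\,2^{-k/4}$. Faster than exponential decay is impossible: for any real diagonal $W$ and any real $\omega$, we have $\mu(\omega)\ge(3+2\sqrt2)^{-k}$.
\end{theorem}

\begin{proof}
The moduli of the coefficients of each $L_j$ sum to at most $2$, and $4\sigma\le da_1$. So \eqref{eq:tele} gives
\begin{equation}\label{eq:eps}
|1-g|\le C\max|\varepsilon(\xi_j,\theta_j)|,
\end{equation}
where the maximum is over $j$ and all values of $\xi_j$.

Suppose that $a_1\ge4/n^2$. Since $d\ge2$, every $\xi=\xi_j$ is then at least $4/n^2$. Hence $\sinh(n\eta/2)\ge n\sinh(\eta/2)\ge1$, and $r=e^{-\eta}$ satisfies $r^n\le\frac14$. Put $\zeta=re^{\iota\theta_j}$. By \eqref{eq:u} and the symmetry of $w$,
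\[
\varepsilon=2\operatorname{Re}\frac{Q(\bar\zeta)-r^ne^{-\iota n\theta_j}Q(\zeta)}{1-r^{2n}},\qquad\text{so}\qquad|\varepsilon|\le\frac{2|Q(\zeta)|}{1-r^n}\le3|Q(\zeta)| .
\]
Also $|1-\zeta|^2=r(a_j+\xi_j)\ge ra_1$. Summing the geometric series in \eqref{eq:Q}, we get
\begin{equation}\label{eq:Qb}
|Q(\zeta)|\le\frac4{\ell^2a_1}\Big|\frac{1+\zeta}2\Big|^{n-2\ell}.
\end{equation}
At a high frequency, $|1+\zeta|\le\sqrt2$ for every $j$. For $j=1$ this holds because $\cos\theta_1\le0$. For $j\ge2$ it holds because $\xi_j\ge2$, so that $r\le2-\sqrt3$. Since $n-2\ell\ge(k-1)/2$, the upper bound follows.

For the lower bound, restrict $\operatorname{Re}(1-\omega\widetilde M\widetilde A_h)$ to $\boldsymbol\theta=(\theta_1,0,\dots,0)$. This is a polynomial of degree at most $k$ in $\cos\theta_1$. It equals $1$ at $1$, and its modulus on $[-1,0]$ is at most $\mu(\omega)$. The extremal property of the Chebyshev polynomials gives $1\le\mu(\omega)\cosh(k\operatorname{arcosh}3)\le\mu(\omega)(3+2\sqrt2)^k$.
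\end{proof}

We shall also need bounds at low frequencies. For $d\ge2$ and all $s\ne0$,
\begin{equation}\label{eq:low}
|1-g|\le\frac C{k^2\sigma}\quad\text{(tapered weights)},\qquad |1-g|\le\frac C{k\sqrt\sigma}\quad\text{(natural weights)}.
\end{equation}
Indeed, if $a_1\ge4/n^2$, the first bound follows from \eqref{eq:eps} and \eqref{eq:Qb}. The second follows in the same way, since natural weights give $|Q(\zeta)|\le2r/(k|1-\zeta|)\le2/(k\sqrt{a_1})$. If $a_1<4/n^2$, then $k^2\sigma\le d$, and both bounds follow from \eqref{eq:eps} because $|\varepsilon|\le\max_x|u_x|\le1$.

\section{Two-grid analysis}\label{sec:tg}

As in \cite{GH}, let $P$ be $d$-linear interpolation and consider the Galerkin two-grid error operator
\[
E=S^{\nu_2}\big(I-P(P^TA_hP)^{-1}P^TA_h\big)S^{\nu_1},\qquad\nu=\nu_1+\nu_2\ge1 .
\]

\begin{definition}
The two-grid factor $\rho(\nu,\omega)$ is the supremum over $\boldsymbol\theta\in T^{\rm low}\setminus\{0\}$ of the spectral radius of the symbol $\widetilde E(\boldsymbol\theta)$.
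\end{definition}

A low frequency corresponds to $s\in[0,\frac12]^d$. Its harmonics are indexed by the subsets $\alpha\subseteq\{1,\dots,d\}$: the point $s^\alpha$ arises from $s$ by replacing $s_j$ with $1-s_j$ for $j\in\alpha$. Put
\[
\sigma_\alpha=\sum_js_j^\alpha,\qquad g_\alpha=g(s^\alpha),\qquad y_\alpha=(1-\omega g_\alpha)^\nu,
\]
\[
z_j=\frac{s_j}{1-s_j},\qquad z_\alpha=\prod_{j\in\alpha}z_j,\qquad v_\alpha=\sqrt{\sigma_\alpha}\,z_\alpha .
\]
The symbol of $P$ is a multiple of the vector with entries $\prod_j(1-s_j^\alpha)$ \cite{TOS}, and hence of $(z_\alpha)$. After conjugation by $\operatorname{diag}(\sqrt{\sigma_\alpha})$, the coarse-grid correction becomes the orthogonal projector $\Pi$ onto $v^\perp$. So $\widetilde E$ has the same spectrum as $\Pi\operatorname{diag}(y_\alpha)\Pi$. Apart from one zero, its eigenvalues are those of the quadratic form
\begin{equation}\label{eq:form}
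\sum_\alpha y_\alpha x_\alpha^2\qquad\text{on}\quad v^\perp .
\end{equation}

On the axis $s=(t,0,\dots,0)$, only $v_\emptyset$ and $v_{\{1\}}$ are nonzero, and $v_{\{1\}}^2/v_\emptyset^2=t/(1-t)$. The eigenvalues of \eqref{eq:form} are then the $y_\alpha$ with $\alpha\not\subseteq\{1\}$, together with
\begin{equation}\label{eq:R}
R_\nu(t)=t\,\psi(t)^\nu+(1-t)\,\psi(1-t)^\nu,\qquad \psi=1-\omega\gamma .
\end{equation}
Letting $t\to0$, we see in particular that
\begin{equation}\label{eq:limit}
(1-\omega\lambda_1)^\nu\ \text{ is a limit of eigenvalues of }\widetilde E\quad\text{if }d\ge2.
\end{equation}

\subsection{Element-wise and vertex-wise patches}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\nu\ge1$ and $0<\omega\le\omega_{\rm opt}$. For the element-wise and the vertex-wise smoother,
\[
\rho(\nu,\omega)=\max_{0\le t\le1/2}\Big\{t\big(1-\omega\gamma(t)\big)^\nu+(1-t)\big(1-\omega\gamma(1-t)\big)^\nu\Big\},
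\]
where $\gamma$ is given by \eqref{eq:ge} and \eqref{eq:gv}, respectively.
\end{theorem}

The proof compares a point $s$ having $\sigma<\frac12$ with the axis point $(\sigma,0,\dots,0)$. The difficulty is that $1-\omega g_\alpha$ can be close to $-\mu(\omega)$, so that for even $\nu$ some harmonics are damped less than the one on the axis. Two lemmas, both independent of $\nu$, show that such harmonics are coupled weakly enough to the low frequency.

Let $0\le\sigma<\frac12$. For $\alpha\ne\emptyset$ write $m=|\alpha|$ and $\beta=\sum_{j\in\alpha}s_j$. Then
\begin{equation}\label{eq:basic}
\sigma_\alpha=m+\sigma-2\beta\ge1-\sigma,\qquad d-\sigma_\alpha\ge\beta+\frac{d-m}2,\qquad(1-\sigma)z_\alpha\le\Big(\frac\beta m\Big)^m .
\end{equation}
The last bound uses $\prod_{j\in\alpha}(1-s_j)\ge1-\sigma$ and the arithmetic--geometric mean inequality. It implies $z_\alpha\le\frac18$ for $m\ge2$. Define $\kappa_\alpha\in[0,1]$ by
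\[
\kappa_\alpha=\begin{cases}1,&m=1,\\ z_\alpha,&m=d=2,\\ 3z_\alpha,&m\ge2,\ d\ge3.\end{cases}
\]
We write $\sum'$ for a sum over all $\alpha\neq\emptyset$ with $v_\alpha\ne0$.

\begin{lemma}\label{lem:sum}
If $d\ge2$ and $\sigma<\frac12$, then $\sum' v_\alpha^2/\kappa_\alpha\le\sigma^2/(1-\sigma)$.
\end{lemma}

\begin{proof}
Let $Z_m=\sum_{|\alpha|=m}z_\alpha$. From $\sigma_{\{j\}}=(1-s_j)+(\sigma-s_j)$ we get $v_{\{j\}}^2=s_jz_j+z_j^2(\sigma-s_j)$. Moreover
\[
s_j\Big(\frac\sigma{1-\sigma}-z_j\Big)=\frac{z_j(\sigma-s_j)}{1-\sigma},\qquad z_j\le\frac\sigma{1-\sigma}=\frac1{1-\sigma}-1 .
\]
Therefore
\begin{align*}
\frac{\sigma^2}{1-\sigma}-\sum_jv_{\{j\}}^2&=\sum_jz_j(\sigma-s_j)\Big(\frac1{1-\sigma}-z_j\Big)\ge\sum_jz_j(\sigma-s_j)\\
&=\sum_{i<j}z_iz_j(2-s_i-s_j)\ge(2-\sigma)Z_2 .
\end{align*}
If $d=2$, the only remaining term is $\sigma_{\{1,2\}}z_1z_2=(2-\sigma)Z_2$.

If $d\ge3$, note that $Z_1\le\sigma/(1-\sigma)\le1$ and $(m+1)Z_{m+1}\le Z_1Z_m$. Hence $Z_m\le2Z_2/m!$ for $m\ge2$. Since $\sigma_\alpha\le m+\frac12$, the remaining terms sum to at most
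\[
\frac{Z_2}3\sum_{m\ge2}\frac{2m+1}{m!}=\frac{3e-4}3Z_2\le\frac32Z_2\le(2-\sigma)Z_2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
Let $d\ge2$, $0\le\sigma<\frac12$ and $D=\gamma(1-\sigma)-\lambda_0$. Let $\alpha\ne\emptyset$, excluding the case $m=d=2$ for the element-wise patch. Then, for both patches,
\[
\lambda_1-g_\alpha\ge\kappa_\alpha D .
\]
\end{lemma}

\begin{proof}
Write $q_\alpha=1-\sigma_\alpha/d$.

\medskip\noindent\textbf{Case 1: vertex-wise patch.} By \eqref{eq:gv}, $\lambda_1-g=\lambda_1q\big(1-\frac{4pq}{2d-1}\big)\ge\frac23\lambda_1q$. The function $(1-p)(1-3p)$ decreases on $[0,\frac12]$. So by \eqref{eq:dgv}, for $t\in[\frac12,1]$,
\[
\gamma'(t)\le\gamma'(\tfrac12)=\frac{\lambda_1}d\Big(1+\frac{2d-3}{d^2}\Big)\le\frac{4\lambda_1}{3d}.
\]
Hence $D\le\frac{4\lambda_1}{3d}(\frac12-\sigma)\le\frac{2\lambda_1}{3d}(1-\sigma)$, and it suffices to show that $d-\sigma_\alpha\ge\kappa_\alpha(1-\sigma)$. For $m=1$ this follows from $\sigma_\alpha\le1+\sigma$. For $m\ge2$, \eqref{eq:basic} gives $d-\sigma_\alpha\ge\beta\ge3(\beta/m)^m\ge\kappa_\alpha(1-\sigma)$.

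\medskip\noindent\textbf{Case 2: element-wise patch, $d\ge3$.} By \eqref{eq:ge},
\[
D=\frac{2\big(d-1-2(d-2)\sigma-4\sigma^2\big)}{d(d+2)}\le\frac{2(d-1)}{d(d+2)}(1-\sigma)\le\frac4{15}(1-\sigma).
\]
In view of \eqref{eq:cubic}, it suffices to show that $q_\alpha^3\ge\frac15\kappa_\alpha(1-\sigma)$. For $m\ge2$, by \eqref{eq:basic}, it is enough that $q_\alpha^3\ge\frac35(\beta/m)^m$.
\begin{itemize}
\item If $m=1$, then $q_\alpha\ge\frac23(1-\frac\sigma2)$. So $q_\alpha^3\ge\frac8{27}\cdot\frac34(1-\sigma)\ge\frac15(1-\sigma)$.
\item If $m=2$, then $\sigma_\alpha\le\frac52-2\beta$ and $q_\alpha\ge\frac{1+4\beta}6\ge\max\{\frac16,\beta\}$. So $q_\alpha^3\ge\frac16\beta^2\ge\frac35(\beta/2)^2$.
\item If $m\ge3$, then \eqref{eq:basic} and $\beta/m\le\frac12$ give $q_\alpha\ge\beta/m$. So $q_\alpha^3\ge(\beta/m)^m$.
\end{itemize}

\noindent\textbf{Case 3: element-wise patch, $d=2$, $m=1$.} Here $g(s)=\sigma(2-\sigma+\frac23s_1s_2)$ and $D=\frac14-\sigma^2$. By symmetry take $\alpha=\{1\}$, and put $\delta=s_2-s_1$. Then
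\[
g_\alpha=1-\delta^2+\tfrac23(1+\delta)(1-s_1)s_2\le1-\delta^2+\tfrac23(1+s_2)s_2 .
\]
Since $\sigma^2+\delta^2\ge2s_2^2$, we obtain $\frac43-g_\alpha-D\ge\frac1{12}(1-4s_2)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho_*=\max_{[0,1/2]}R_\nu$. By \eqref{eq:R}, $\rho(\nu,\omega)\ge\rho_*$, so only the upper bound needs proof.

Put $\psi_0=\psi(\frac12)$, so that $\rho_*\ge R_\nu(\frac12)=\psi_0^\nu$. The assumption $\omega\le\omega_{\rm opt}$ means that
\begin{equation}\label{eq:om}
\omega\lambda_1-1\le\psi_0 .
\end{equation}
Lemma \ref{lem:gap} with $s=0$ and $m=1$ gives $2\gamma(1)\le\lambda_0+\lambda_1$. Hence $\psi\ge0$ on $[0,1]$.

By \eqref{eq:range} and \eqref{eq:om}, we have $1-\omega g_\alpha\ge-\psi_0$ for all $\alpha$. So all $y_\alpha$, and with them all eigenvalues of \eqref{eq:form}, are at least $-\rho_*$. Likewise $|y_\alpha|\le\rho_*$ whenever $\sigma_\alpha\ge\frac12$, which includes all $\alpha\ne\emptyset$. There is therefore nothing more to prove unless $0<\sigma<\frac12$ and $y_\emptyset>\rho_*$. Assume this, and put $\psi_1=\psi(1-\sigma)\in[0,\psi_0)$. We claim that
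\begin{equation}\label{eq:claim}
\rho_*-y_\alpha\ge\kappa_\alpha(\rho_*-\psi_1^\nu)\qquad\text{for all }\alpha\ne\emptyset .
\end{equation}

Since $\sigma_\alpha\ge1-\sigma$, \eqref{eq:range} gives $1-\omega g_\alpha\le\psi_1$. If $\nu$ is odd or $1-\omega g_\alpha\ge0$, then $y_\alpha\le\psi_1^\nu$ and \eqref{eq:claim} holds. So let $\nu$ be even and $\omega g_\alpha>1$. When Lemma \ref{lem:gap} applies, \eqref{eq:om} and $\omega D=\psi_0-\psi_1$ give
\[
0<\omega g_\alpha-1\le(1-\kappa_\alpha)\psi_0+\kappa_\alpha\psi_1 .
\]
By convexity $y_\alpha\le(1-\kappa_\alpha)\rho_*+\kappa_\alpha\psi_1^\nu$, which is \eqref{eq:claim}.

The case left is the element-wise patch with $m=d=2$. There $\omega\le\frac{24}{25}$, so $\omega g_\alpha-1\le\frac7{25}$, $\psi(\frac14)\ge\frac{29}{50}$ and $\psi(\frac34)\ge\frac1{10}$. By Jensen's inequality,
\[
\rho_*\ge R_\nu(\tfrac14)\ge R_2(\tfrac14)^{\nu/2}\ge\Big(\frac{229}{2500}\Big)^{\nu/2}\ge\frac87\Big(\frac{196}{2500}\Big)^{\nu/2}\ge\frac87y_\alpha .
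\]
Thus $\rho_*-y_\alpha\ge\rho_*/8\ge\kappa_\alpha\rho_*$, and the claim is proved.

Now let $x\perp v$. By the Cauchy--Schwarz inequality, \eqref{eq:claim} and Lemma \ref{lem:sum},
\[
\sigma x_\emptyset^2=\Big({\sum}'v_\alpha x_\alpha\Big)^2\le\frac{\sigma^2}{(1-\sigma)(\rho_*-\psi_1^\nu)}\sum_{\alpha\ne\emptyset}(\rho_*-y_\alpha)x_\alpha^2 .
\]
On the other hand $-\psi(\sigma)\le-\psi_0\le1-\omega g(s)\le\psi(\sigma)$, so $y_\emptyset\le\psi(\sigma)^\nu$. The inequality $R_\nu(\sigma)\le\rho_*$ therefore yields
\[
\sigma(y_\emptyset-\rho_*)\le(1-\sigma)(\rho_*-\psi_1^\nu).
\]
Multiplying the last two displays gives $(y_\emptyset-\rho_*)x_\emptyset^2\le\sum_{\alpha\ne\emptyset}(\rho_*-y_\alpha)x_\alpha^2$. This says that the form \eqref{eq:form} is at most $\rho_*\|x\|^2$.
\end{proof}

For small $\nu$ the maximum can be evaluated.

\begin{corollary}\label{cor:one}
Let $d\ge2$. For both smoothers, $\rho(1,\omega)=\mu(\omega)$ for every $\omega>0$. Thus Theorems \ref{thm:e} and \ref{thm:v} also give the optimal parameter and factor of the two-grid method with one sweep. For the element-wise smoother, $\rho(2,\omega_{\rm opt})$ equals $172/1875$ if $d=2$, and $\mu_{e,\rm opt}^2$ if $d\ge3$.
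\end{corollary}

\begin{proof}
The function $t\gamma(t)+(1-t)\gamma(1-t)$ is smallest at $t=\frac12$. For the element-wise patch this holds because it equals $\frac4{d(d+2)}\big(d-2(d-1)t(1-t)\big)$. For the vertex-wise patch it holds because $t\gamma(t)$ is convex: its second derivative is a positive multiple of $4d+6-48\frac td(1-\frac td)\ge4d-6$.

So $\rho(1,\omega_{\rm opt})=\mu_{\rm opt}$, which means that the eigenvalues of $\sum g_\alpha x_\alpha^2$ on $v^\perp$ lie in $[\lambda_0,\lambda_1]$. The value $\lambda_0$ occurs at $s=(\frac12,0,\dots,0)$, and $\lambda_1$ is approached by \eqref{eq:limit}. These eigenvalues do not depend on $\omega$, so $\rho(1,\omega)=\mu(\omega)$ for all $\omega>0$.

For the element-wise patch with $\omega=\omega_{\rm opt}$, expansion gives
\[
R_2(\tfrac12-t)=\mu_{e,\rm opt}^2+\frac{48\big[\big(3d^2-(d-1)^2(2d+3)\big)t^2-12(2d-1)t^4\big]}{(d+3)^2(2d+1)^2}.
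\]
For $d\ge3$ both coefficients in the bracket are negative. For $d=2$ the maximum is at $t^2=\frac5{72}$ and equals $\frac{49}{625}+\frac1{75}$.
\end{proof}

The classical odd-extension argument \cite{ST,RGZ} turns these factors into convergence rates for a boundary value problem.

\begin{corollary}\label{cor:dir}
Consider the Dirichlet problem on $(0,1)^d$, with $d\ge2$ and $1/h$ even. Apply $M_e$ or $M_v$ by letting its stencil act on the odd extension of the residual. Let $0<\omega\le\omega_{\rm opt}$. Then the spectral radius of the two-grid iteration is at most $\rho(\nu,\omega)$ for every such $h$, and tends to $\rho(\nu,\omega)$ as $h\to0$.
\end{corollary}

\begin{proof}
Use the sine basis, with $\theta_j\in\pi h\mathbb Z\cap(0,\pi)$. A mode with some $\theta_j=\frac\pi2$ is annihilated by $P^T$. It is thus an eigenvector of $E$, with eigenvalue of modulus at most $\mu(\omega)^\nu\le\rho(\nu,\omega)$. The other modes form groups of $2^d$ under the reflections $\theta_j\mapsto\pi-\theta_j$. On each group $E$ acts as $\widetilde E(\boldsymbol\theta)$ with $\boldsymbol\theta\in(0,\frac\pi2)^d$, up to signs of the basis vectors. These frequencies become dense as $h\to0$, and the eigenvalues of \eqref{eq:form} are continuous for $s\ne0$.
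\end{proof}

For $M_e$, this boundary treatment amounts to dropping the stencil entries at boundary nodes.

\subsection{Larger patches}

\begin{theorem}\label{thm:boxtg}
Consider the box patch with one sweep.
\begin{enumerate}
\item For $d=1$ and natural weights, $\rho(1,\omega)$ is minimized at $\omega=\frac{k+1}{k+2}$. The minimum is $0$ for even $k$ and $\frac1{k(k+2)}$ for odd $k$.
\item For fixed $d\ge2$ and natural weights, $c_d/k-O(k^{-3/2})\le\min_\omega\rho(1,\omega)\le C/k$.
\item For fixed $d\ge2$ and tapered weights, $\rho(1,1)\le C/k^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d=1$, \eqref{eq:res} and \eqref{eq:F} with $\xi=0$ give $kg=n-\sin^2(n\theta/2)/(ns)$. By \eqref{eq:R}, the only eigenvalue of \eqref{eq:form} is
\[
1-\omega\frac{n^2-J}{kn},\qquad J=\sin^2\frac{n\theta}2+\sin^2\frac{n(\theta+\pi)}2 .
\]
For even $k$ we have $J=1$. For odd $k$ we have $J=2\sin^2(n\theta/2)$, whose range has closure $[0,2]$. In both cases the best parameter is $\omega=kn/(n^2-1)$, and the eigenvalue becomes $(J-1)/(n^2-1)$. This proves part 1.

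For the lower bound in part 2, let $s=(\frac12,t,\dots,t)$ maximize $\Phi$ over the high frequencies. Then $s^{\{1\}}=s$, so $1-\omega g(s)$ is an eigenvalue of \eqref{eq:form}. Together with \eqref{eq:limit}, this gives $\rho(1,\omega)\ge(\lambda_1-g(s))/(\lambda_1+g(s))$ for every $\omega$. Now apply \eqref{eq:exp}.

For the upper bounds, note that $z_j\le\min\{1,2\sigma\}$. So $v_\alpha^2\le4d\sigma^2$ for $\alpha\ne\emptyset$, and every unit vector $x\perp v$ satisfies $x_\emptyset^2\le C\sigma$. Hence
\[
\rho(1,1)\le\mu(1)+C\sup_{s\ne0}\sigma|1-g(s)| .
\]
By \eqref{eq:low}, both terms are $O(k^{-1})$ for natural weights and $O(k^{-2})$ for tapered weights.
\end{proof}

By part 1, the 1D two-grid iteration is nilpotent for every even $k$. For $k=2$ the smoother factors into two Jacobi steps with parameters $1$ and $\frac12$, and exactness of such a method is known; see \cite{Ka}.

\section{Numerical values}\label{sec:num}

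Table \ref{tab:rho} evaluates the formula of Theorem \ref{thm:main}; no new multigrid runs are involved. All eight entries for $d=2$ agree with the values obtained by sampling in \cite[Table 2]{GH}.

\begin{table}[ht]
\centering
\caption{The two-grid factor $\rho(\nu,\omega_{\rm opt})$, rounded to three decimals.}\label{tab:rho}
\medskip
\begin{tabular}{clcccc}
\hline
$d$ & patch & $\nu=1$ & $\nu=2$ & $\nu=3$ & $\nu=4$\\ \hline
2 & element-wise & 0.280 & 0.092 & 0.059 & 0.045\\
2 & vertex-wise & 0.391 & 0.153 & 0.076 & 0.055\\
3 & element-wise & 0.429 & 0.184 & 0.090 & 0.062\\
3 & vertex-wise & 0.588 & 0.346 & 0.204 & 0.120\\ \hline
\end{tabular}
\end{table}

In 1D the vertex-wise patch is the box with $k=3$. Theorem \ref{thm:boxtg} gives the optimum $1/15$ at $\omega=4/5$, matching the values $0.067$ and $0.80$ found by a parameter search in \cite{GH}. For $\omega=1$, the eigenvalue formula in its proof gives the factor $1/(k+1)$ for even $k$ and $1/k$ for odd $k$. These are the maximal-overlap entries of \cite[Table 1]{PR}.

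\section{Conclusions}\label{sec:end}

For the element-wise and vertex-wise additive Vanka smoothers in any dimension $d\ge2$, the optimal smoothing factor is a rational function of $d$. It is also the exact factor of the Galerkin two-grid method with one sweep. For more sweeps and $0<\omega\le\omega_{\rm opt}$, a maximization in one variable gives the exact factor. For large boxes, the choice of weights changes the order of both the smoothing factor and the one-sweep two-grid factor.

The two-grid results assume an exact coarse solve, and on bounded domains the boundary treatment of Corollary \ref{cor:dir}. V-cycles and patches cut off at the boundary are not covered. The best exponential rate in Theorem \ref{thm:taper} remains open, as does the question whether $c_d$ is also the exact two-grid constant for natural weights.

\end{document}
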